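\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\title{Exactly When Are the Decision Regions\\ of a Neural Network Connected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier work proved that pyramidal networks with full-rank weights and surjective increasing activations have connected decision regions. For other activations, Le and Phung proposed a necessary and sufficient condition for connectivity and derived sufficient conditions on the weights. We give a counterexample to their characterization and replace it: for arbitrary widths and continuous nondecreasing activations, all linear classifiers on the hidden layers have connected regions if and only if every hidden layer has a convex closed range. The nonempty regions are then contractible. Under mild nondegeneracy assumptions, we also determine exactly which weights force connectivity for all biases, for sigmoid, tanh, ReLU, leaky ReLU, softplus and ELU. Finally, we count the components beyond the pyramidal case. For two-class ReLU networks with one hidden layer of width $d+k$ and rank $d$, the maximum is exactly $2^{k-1}+2$ whenever $k\ge4$ and $d\ge2^{k-1}$, and the maximum number of bounded components is $2^{k-1}$.
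\end{abstract}

\section{Introduction}

The practical success of deep learning has raised many questions about what a given architecture can express. Three of them concern us here: which functions a network can approximate, how complicated its decision regions can be, and when these regions must be connected.

On the first question, one sufficiently wide hidden layer gives universal approximation \cite{cybenko}, whereas networks no wider than the input dimension $d$ are not universal at any depth for the usual activations \cite{hanin,johnson}. The obstruction is topological: such networks cannot enclose a bounded component of a decision region \cite{beise21}.

On the second question, bounds on Betti numbers in terms of depth, width and input dimension were given in \cite{bianchini,ergen}. Just above the critical width, Grigsby and Lindsey \cite{grigsby} proved that a generic, transversal ReLU network with one hidden layer of width $d+1$ has at most one bounded component in each of its two decision regions.

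The third question was studied by Nguyen, Mukkamala and Hein \cite{nguyen}, who proved connectivity for full-rank pyramidal networks with strictly increasing surjective activations. They gave a counterexample for ReLU and left sigmoid, softplus and ELU open. Beise and Dias Da Cruz \cite{beise20} removed strictness and constructed a disconnected example for hard tanh. Le and Phung \cite{le} stated that a decision region is connected if and only if its image in the output space is. They also found conditions on the weights that suffice for non-surjective activations.

Our aim is to replace these sufficient conditions by exact ones. We first settle the question of \cite{nguyen} in the negative, by an example that also refutes the characterization in \cite{le}, and we prove a valid characterization (Theorem~\ref{thm:convex}). We then identify the weights that force connectivity for all biases. For sigmoid and tanh the criterion is combinatorial (Theorem~\ref{thm:tanh}). For ReLU, softplus and standard ELU it asks for nonnegative right inverses (Theorem~\ref{thm:rect}). Lastly, we extend the one-hidden-layer ReLU theorems of \cite{le} and \cite{grigsby}, which treat widths up to $d$ and $d+1$, to sharp counts at width $d+k$ for every $k$ (Theorem~\ref{thm:count}). A slightly weaker bound holds at any depth (Theorem~\ref{thm:deep}).

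\section{Related Background}

\subsection{Feedforward Neural Networks}

A network with $L$ layers has widths $n_0=d,n_1,\dots,n_L=M$, where $M$ is the number of classes, and affine maps $h_l(u)=W_lu+b_l$ with $W_l\in\R^{n_l\times n_{l-1}}$. Its feature maps are
\[
f_0=\mathrm{id},\qquad f_l=\hat\sigma_l\circ h_l\circ f_{l-1}\quad(1\le l\le L-1),\qquad f_L=h_L\circ f_{L-1},
\]
where $\hat\sigma_l$ applies the activation $\sigma_l$ to each coordinate. The network is \emph{pyramidal} if $n_0\ge\dots\ge n_{L-1}$. We do not assume this unless stated.

\subsection{Activation Functions}

All activations in this paper are continuous and nondecreasing. Two families receive special attention.

\paragraph{Sigmoid and tanh.} Since $\mathrm{sigmoid}(t)=(1+\tanh(t/2))/2$, passing from one to the other only changes the biases and multiplies weight matrices by positive constants.

\paragraph{Rectifiers.} We call $\sigma$ a \emph{rectifier} if it is not affine, is strictly increasing on $\{t:\sigma(t)>\inf\sigma\}$, and satisfies $\sigma(t)-t\to0$ as $t\to+\infty$. Every rectifier has one of three types.
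\begin{itemize}
\item Type I: $\sigma(\R)=\R$. An example is leaky ReLU.
\item Type II: $\sigma$ is bounded below and convex. Examples are ReLU, softplus $\log(1+e^t)$, and ELU with $0<\alpha\le1$. Here ELU equals $\alpha(e^t-1)$ for $t<0$ and $t$ for $t\ge0$.
\item Type III: $\sigma$ is bounded below and not convex. An example is ELU with $\alpha>1$.
\end{itemize}
We will use the fact that a nonconstant function on $\R$ which is bounded below is never concave.

\subsection{Mapping Functions}

A continuous map is a \emph{weak homotopy equivalence} if it induces a bijection of path components and isomorphisms of all homotopy groups.

\begin{prop}[McCord {\cite[Theorem 6]{mccord}}]\label{prop:mccord}
Let $\varphi:X\to Y$ be continuous and let $\mathcal B$ be a basis of the topology of $Y$. If $\varphi:\varphi^{-1}(B)\to B$ is a weak homotopy equivalence for every $B\in\mathcal B$, then so is $\varphi:X\to Y$.
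\end{prop}

By Whitehead's theorem, a nonempty connected open subset of $\R^d$ with trivial homotopy groups is contractible.

\subsection{Connectivity of Decision Regions}

\begin{defn}[Decision region, probe]
Let $D_m=\{o\in\R^M:o_m>o_j\text{ for all }j\ne m\}$. The decision region of class $m$ is $C_m=f_L^{-1}(D_m)$. A \emph{probe} on hidden layer $l$ is an affine map $h$ on $\R^{n_l}$ with any number of outputs. Its decision regions are those of $h\circ f_l$.
\end{defn}

An output layer is a probe on layer $L-1$. The regions of probes are the sets $f_l^{-1}(P)$ with $P$ a finite intersection of open half-spaces, and $j$ half-spaces can be realized with $j+1$ classes. These regions are open, so connectivity and path connectivity agree. The empty set counts as connected.

Theorem 18 of \cite{le} asserts, for continuous injective activations, that $C_m$ is open and path-connected if and only if $f_L(\R^d)\cap D_m$ is. The conditions on the weights in that paper are the following.

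\begin{thm}[Le and Phung {\cite[Theorems 24 and 29]{le}}]\label{thm:old}
Consider a pyramidal network with full-rank weights. After reordering columns, write $W_l=[W_l^1\ W_l^2]$ with $W_l^1$ invertible, and put $V_l=(W_l^1)^{-1}$. All decision regions are connected in each of these cases:
\begin{enumerate}
\item[(i)] softplus or ELU, with $W_l\ge0$ and $V_l\ge0$ for $l\ge2$;
\item[(ii)] sigmoid or tanh, with the same inequalities and $V_lW_l^2\Delta_l\le0$, where $\Delta_l$ is a positive vector computed from the parameters;
\item[(iii)] ReLU, with $V_l\ge0$ and $V_lb_l\le0$ in every hidden layer.
\end{enumerate}
\end{thm}

In (i), $W_l^1$ must be a permutation matrix times a positive diagonal matrix. In (ii), one must moreover have $W_l^2=0$.

\section{Main Theoretical Results}

\subsection{Notations}

Inequalities between vectors or matrices are entrywise. We write $\R^n_+$ for the nonnegative orthant, $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, $\one_S$ for the indicator vector of $S$, and $t^+=\max\{t,0\}$. A \emph{box} is a product of intervals. A set $A\subset\R^n$ is \emph{upward closed} if $A+\R^n_+=A$. We put
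\[
K_l=\cl f_l(\R^d),\qquad Z_l=\cl(W_lK_{l-1}).
\]
By continuity, $K_l=\cl\hat\sigma_l(Z_l+b_l)$ for each hidden layer. The set $Z_l$ does not depend on $b_l$.

\subsection{Theoretical Results}

We begin by showing that connectivity cannot be read off in the output space.

\begin{prop}\label{prop:counter}
Let $\sigma$ be nonconstant with $\sigma(\R)\ne\R$. There is a network of widths $(2,2,2,2)$ with invertible $W_1,W_2$ for which $C_1$ is disconnected. If $\sigma$ is strictly increasing, there is also a network of widths $(3,3,3,2)$ with full-rank weights for which $C_1$ is disconnected although $f_3(\R^3)\cap D_1$ is open and convex.
\end{prop}

\begin{proof}
Replacing $\sigma(t)$ by $-\sigma(-t)$, or adding a constant, can be absorbed in the affine maps. So assume $\inf\sigma=0$. As $\sigma$ is not concave, there are $t$, $s>0$ and $c$ with $2\sigma(t)<c<\sigma(t-s)+\sigma(t+s)$. Choose an affine $\ell:\R\to\R$ such that $w=\ell\circ\sigma$ takes both values $\pm s$, and set
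\[
g(x)=\sigma\bigl(t-\sigma(x_1)+w(x_2)\bigr)+\sigma\bigl(t-\sigma(x_1)-w(x_2)\bigr)-c.
\]
If $w(x_2)=0$ then $g(x)<0$. If $w(x_2)=\pm s$ and $x_1$ is sufficiently negative then $g(x)>0$. Hence the output $(g,0)$ has a disconnected region $C_1=\{g>0\}$.

For the second claim, add a third unit to both hidden layers to compute $g'=\sigma(\sigma(x_3))$, and output $(g+g',g')$. Then $C_1=\{g>0\}\times\R$. Both $g$ and $g'$ are compositions of open maps, and they depend on different variables. Thus $f_3(\R^3)$ is an invertible linear image of a product of two open intervals.
\end{proof}

The proof of \cite[Theorem 18]{le} treats $f_{l-1}(C_m)$ as a full preimage under $h_l$. It is only the part of that preimage lying in $f_{l-1}(\R^d)$, so the shape of the intermediate ranges matters. The next two lemmas show how. The first is a homotopy version of the preimage lemmas in \cite{nguyen,beise20}. The second is in the spirit of Aumann's characterization of convex sets by their sections \cite{aumann}.

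\begin{lem}\label{lem:box}
Let $K$ be convex, $h$ affine and $\varphi=\hat\sigma\circ h$. If $K'=\cl\varphi(K)$ is convex, then $\varphi:K\cap\varphi^{-1}(O)\to O$ is a weak homotopy equivalence for every relatively open $O\subset K'$.
\end{lem}

\begin{proof}
The nonempty sets $B\cap K'\subset O$, with $B$ an open box, are convex and form a basis of $O$. By monotonicity $\hat\sigma^{-1}(B)$ is a box, so $K\cap\varphi^{-1}(B)$ is convex. It is nonempty because $\varphi(K)$ is dense in $K'$. Any continuous map between nonempty convex sets is a homotopy equivalence, so Proposition~\ref{prop:mccord} applies.
\end{proof}

\begin{lem}\label{lem:probe}
If $K_l$ is not convex, some probe on layer $l$ with $n_l+1$ classes has a disconnected decision region.
\end{lem}

\begin{proof}
Since $K_l$ is connected, $n_l\ge2$. Take $u,v\in K_l$ and $w\in[u,v]\setminus K_l$. Let $H$ be the hyperplane through $w$ orthogonal to $v-u$. Choose an open simplex $\Delta$ of $H$ that contains $w$ and misses the closed set $K_l$. The prism $P=\Delta+\R(v-u)$ is an intersection of $n_l$ open half-spaces and contains $u$ and $v$. It therefore contains points of $f_l(\R^d)$ on both sides of $H$, but none on $H$. So $f_l^{-1}(P)$ is disconnected.
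\end{proof}

We can now state the necessary and sufficient condition for fixed parameters.

\begin{thm}\label{thm:convex}
For any widths, weights, biases and continuous nondecreasing activations, the following are equivalent.
\begin{enumerate}
\item[(a)] Every decision region of every probe on every hidden layer is connected.
\item[(b)] Every such region is empty or contractible.
\item[(c)] The sets $K_1,\dots,K_{L-1}$ are convex.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:probe}. Assume (c), and let $P\subset\R^{n_l}$ be open and convex. Applying Lemma~\ref{lem:box} to layers $l,l-1,\dots,1$ shows that $f_l:f_l^{-1}(P)\to P\cap K_l$ is a composition of weak homotopy equivalences. Its target is convex and its domain is open in $\R^d$, which gives (b).
\end{proof}

Under the hypotheses of Theorem~\ref{thm:old}, each of $K_1,\dots,K_{L-1}$ is a box. That theorem therefore remains true, and its nonempty regions are contractible.

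We next fix the hidden weight matrices and ask for connectivity under all biases. For sigmoid and tanh the answer is combinatorial.

\begin{defn}[Coherent unit]
A \emph{route} from a hidden unit is a sequence of units in consecutive layers, joined by nonzero weights, that starts at this unit and ends in layer $L-1$. Its \emph{label} consists of its last unit and the sign of the product of its weights, the empty product being positive. A unit is \emph{coherent} if all routes from it, if there are any, have the same label.
\end{defn}

Coherence can be checked in one backward pass. Its sufficiency below rests on monotonicity, whose restrictive effect on decision regions was noted for nonnegative weights in \cite{wang}. The main point is its necessity.

\begin{thm}\label{thm:tanh}
Let every activation be sigmoid or tanh. Fix $W_1,\dots,W_{L-1}$, where $W_1$ has full row rank and the other matrices are arbitrary. The following are equivalent.
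\begin{enumerate}
\item[(a)] For all biases and all two-class output layers, the decision regions are connected.
\item[(b)] For all biases and all output layers, every nonempty decision region is homeomorphic to $\R^d$.
\item[(c)] Every unit of the first hidden layer is coherent.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that all activations are tanh. Write $F=f_{L-1}$. Clearly (b) implies (a).

Assume (c). Since $W_1$ has full row rank, the entries of $y=h_1(x)$ are part of an affine coordinate system on $\R^d$. Let $J_i$ be the set of first-layer units that have a route ending at $i$. These sets are disjoint, and $F_i$ depends only on $y_{J_i}$. After negating the coordinates whose routes are negative, the chain rule gives $\partial F_i/\partial y_j>0$ for $j\in J_i$.

If $J_i=\emptyset$, then $F_i$ is constant. Otherwise write $y_{J_i}=w+s\one$ with $w\perp\one$. As $s\to\pm\infty$, the units of $J_i$ saturate at values independent of $w$. Hence $s\mapsto F_i$ maps $\R$ onto an open interval $I_i$ independent of $w$, and $(w,s)\mapsto(w,F_i)$ is a diffeomorphism onto $\one^\perp\times I_i$. Making this change in every block identifies $\R^d$ with an open convex set on which $F$ is affine. Each decision region becomes open and convex, which proves (b).

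Now assume that (c) fails. Among the incoherent units that lie in layer $1$ or can be reached from it along nonzero weights, choose a unit $j$ in the latest possible layer, say $l-1$. Then $l\le L-1$, and every unit fed by $j$ is coherent. Two routes from $j$ with different labels therefore pass through different units of layer $l$, which we number $1$ and $2$.

For the moment we allow a unit outside layer $1$ to be \emph{silenced}: its bias is $-\infty$ and its output is $-1$. Silence all units of layer $l$ except $1$ and $2$. In layers $2,\dots,l-1$, silence all units except those on one chain of nonzero weights from layer $1$ to $j$. Set the other biases before layer $l$ to zero. Let $y(x)\in\R^2$ consist of the first two entries of $W_lf_{l-1}(x)$, and put
\[
Y=\cl y(\R^d),\qquad r=\bigl((W_l)_{1j},(W_l)_{2j}\bigr).
\]
Recall that $f_1(\R^d)=(-1,1)^{n_1}$. If $l=2$, then $Y$ is a Minkowski sum of segments, one of which is $[-r,r]$. If $l\ge3$, then $j$ is the only nonconstant unit in its layer, so $Y$ is a nondegenerate segment parallel to $r$.

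If the two routes end at the same unit $i$, let $g=F_i$. If they end at $i\ne i'$, let $g=F_i\pm F_{i'}$, with the sign chosen so that the two routes contribute to $g$ with opposite signs. Then
\[
g(x)=G(y(x)),\qquad G(y)=\Phi(\tanh(y+b)),
\]
where $b\in\R^2$ holds the biases of units $1,2$ and $\Phi$ is computed by the later layers. As these two units are coherent, each $\partial_\iota\Phi$ has a fixed nonzero sign, and $r_1\partial_1\Phi$ and $r_2\partial_2\Phi$ have opposite signs. Because tanh is odd, we may negate all parameters entering and leaving a unit. So assume $\nabla\Phi>0$ and $r_1r_2<0$. The positive vector $a=(|r_2|,|r_1|)$ is orthogonal to $r$. Hence $a\cdot y$ is maximized over $Y$ on a nondegenerate segment parallel to $r$. Let $z$ be its midpoint.

Let $A$ be the gradient of the affine function obtained from $\Phi$ by replacing tanh with the identity. It does not depend on the biases, and $A>0$ by coherence. Since $\tanh'$ maps $(-\infty,0)$ onto $(0,1)$, there is $\beta\in\R^2$ with $\beta<0$ and
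\[
A_1r_1\tanh'(\beta_1)+A_2r_2\tanh'(\beta_2)=0.
\]
Put $b=\beta-z$, and choose the later biases so that all later pre-activations vanish at $y=z$. Since $\tanh'(0)=1$ and $\tanh''(0)=0$, the function $\Phi$ has gradient $A$ and zero Hessian at $\tanh\beta$. Thus $\psi(s)=G(z+sr)$ satisfies
\[
\psi'(0)=0,\qquad \psi''(0)=\sum_{\iota=1}^2A_\iota r_\iota^2\tanh''(\beta_\iota)>0.
\]
As $z\pm sr\in Y$ for small $s>0$, there are inputs $x_\pm$ with $\pm r\cdot(y(x_\pm)-z)>0$ and $g(x_\pm)>G(z)$. Every path from $x_-$ to $x_+$ meets $\Sigma=\{x:r\cdot(y(x)-z)=0\}$. On $\Sigma$ we have $y(x)=z-\tau a$ with $\tau\ge0$, and hence $g(x)\le G(z)$. Therefore
\begin{equation}\label{eq:gap}
\sup_\Sigma g<\min\{g(x_-),g(x_+)\}.
\end{equation}

Finally, replace each infinite bias by $-B$. All hidden outputs are bounded, so the resulting functions converge to $g$ uniformly on $\R^d$ as $B\to\infty$. For large $B$, \eqref{eq:gap} still holds with the same $\Sigma$ and $x_\pm$. A threshold between its two sides gives a disconnected two-class region, so (a) fails.
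\end{proof}

Rectifiers are unbounded, so their units cannot be silenced uniformly. We use Theorem~\ref{thm:convex} instead, together with a lemma on sets that stay convex under every shifted activation.

\begin{lem}\label{lem:cone}
Let $\sigma$ be a rectifier, and let $Z\subset\R^n$ be a closed set such that $\cl\hat\sigma(Z+b)$ is convex for every $b$. Then $Z$ is convex. Suppose moreover that $u+\Gamma\subset Z\subset v+\Gamma$ for some $u,v$ and a closed convex cone $\Gamma$.
\begin{enumerate}
\item[(i)] If $\sigma$ is not concave and $r_i>0$ for some $r\in\Gamma$, then $e_i\in\Gamma$.
\item[(ii)] If $\sigma$ is not convex and $r_i<0$ for some $r\in\Gamma$, then $-e_i\in\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
The inverse $\sigma^{-1}$ is single-valued and continuous on $(\inf\sigma,\infty)$. Define
\[
\delta(t,s)=\sigma^{-1}\Bigl(\frac{\sigma(t-s)+\sigma(t+s)}2\Bigr)-t
\]
whenever the average exceeds $\inf\sigma$. For fixed $s$, we have $\delta(t,s)\to0$ as $t\to+\infty$.

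Let $z\pm r\in Z$ and take $b=\tau-z$, where all $\delta(\tau_j,r_j)$ are defined. The midpoint of the two points $\hat\sigma(\tau\pm r)$ lies in $\cl\hat\sigma(Z+b)$. Applying $\sigma^{-1}$ and using that $Z$ is closed, we get
\begin{equation}\label{eq:mid}
z+\bigl(\delta(\tau_j,r_j)\bigr)_{j=1}^n\in Z.
\end{equation}
Letting all $\tau_j\to+\infty$ gives $z\in Z$. So $Z$ is closed and midpoint convex, hence convex.

Put $\varepsilon=1$ in case (i) and $\varepsilon=-1$ in case (ii). The hypothesis on $\sigma$ gives $t$ and $s>0$ such that $\sigma(t-s)+\sigma(t+s)-2\sigma(t)$ has sign $\varepsilon$. Then $\sigma(t-s)<\sigma(t+s)$, so $\theta=\delta(t,s)$ is defined, and it has sign $\varepsilon$. Fix $\tau_i=t$ in \eqref{eq:mid} and let the other $\tau_j\to+\infty$. This shows that $z+\theta e_i\in Z$ whenever $z\pm r\in Z$ and $|r_i|=s$.

Now take any $r\in\Gamma$ with $r_i=\varepsilon s$. The closed convex set $Z$ contains a translate of $\Gamma$, so $Z+\Gamma\subset Z$. For $z\in Z$ we thus have $z+2r\in Z$, and hence $z+r+\theta e_i\in Z$. Iterating gives $u+N(r+\theta e_i)\in v+\Gamma$ for all $N\ge1$. Dividing by $N$ and passing to the limit, $r+\theta e_i\in\Gamma$.

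By homogeneity, whenever the $i$-th coordinate of a vector in $\Gamma$ has sign $\varepsilon$, multiplying that coordinate by $1+|\theta|/s$ keeps the vector in $\Gamma$. Repeating this and normalizing gives $\varepsilon e_i\in\Gamma$.
\end{proof}

\begin{defn}[Cone condition]
Let all hidden layers use the same rectifier, and put $\Gamma_l=W_l\R_+^{n_{l-1}}$. The weights satisfy the \emph{cone condition} if $W_1$ has full row rank and the following holds for $2\le l\le L-1$.
\begin{itemize}
\item Type I: $W_l$ has full row rank.
\item Type II: $\R^{n_l}_+\subset\Gamma_l$, that is, $W_l$ has a nonnegative right inverse.
\item Type III: $\R^{n_l}_+\subset\Gamma_l$, and $-e_i\in\Gamma_l$ whenever row $i$ of $W_l$ has a negative entry.
\end{itemize}
The weights are \emph{nondegenerate} if $W_1,\dots,W_{L-1}$ have no zero row and, for types II and III, every row of $W_2,\dots,W_{L-1}$ has a positive entry.
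\end{defn}

The cone condition can be tested by linear programming. Its sufficiency for type II uses the interplay of convexity and monotonicity familiar from input convex networks \cite{amos}, applied here to ranges.

\begin{thm}\label{thm:rect}
Let all hidden layers use a rectifier $\sigma$, and fix $W_1,\dots,W_{L-1}$.
\begin{enumerate}
\item[(i)] If the cone condition holds, then for all biases every decision region of every probe, including every output layer, is empty or contractible.
\item[(ii)] If the weights are nondegenerate and the cone condition fails, then for some biases some probe has a disconnected decision region.
\item[(iii)] The probe in (ii) can be taken to be an output layer if $W_2,\dots,W_{L-1}$ are injective, or if $W_1$ has full row rank and $W_3,\dots,W_{L-1}$ are injective.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Theorem~\ref{thm:convex}, it suffices to show that each $K_l$ is convex. For type I, $K_l=\R^{n_l}$. For the other types $K_1$ is a translate of the orthant, and we proceed by induction.

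For type III, suppose $K_{l-1}$ is a translate of the orthant. Then $Z_l$ is a translate of $\Gamma_l$, which by the cone condition is a product of copies of $\R_+$ and $\R$. So $K_l$ is again a translate of the orthant.

For type II, suppose $K_{l-1}$ is convex and upward closed. Then so is $Y=Z_l+b_l$, because $\R_+^{n_l}\subset\Gamma_l$. Since $\sigma$ is continuous and unbounded above, $\hat\sigma(Y)$ is upward closed. For $y,y'\in Y$ and $t\in[0,1]$,
\[
t\hat\sigma(y)+(1-t)\hat\sigma(y')\ge\hat\sigma\bigl(ty+(1-t)y'\bigr)\in\hat\sigma(Y).
\]
Hence $\hat\sigma(Y)$ is convex, and its closure $K_l$ is convex and upward closed.

(ii) Let $l$ be the first layer where the condition fails, and fix the earlier biases. By Lemma~\ref{lem:probe}, it suffices to find $b_l$ for which $K_l$ is not convex. Suppose there is none, so that Lemma~\ref{lem:cone} applies to $Z_l$.

If $l=1$ or $\sigma$ has type I, then $Z_l$ is the column space of $W_l$, and we take $\Gamma=Z_l$. No row vanishes, so each coordinate takes both signs on $\Gamma$. As $\sigma$ is not affine, one of the two parts of the lemma applies. Thus the subspace $\Gamma$ contains every $e_i$, and $W_l$ has full row rank, a contradiction.

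Otherwise $K_{l-1}$ is bounded below, and it is upward closed by the proof of (i). It therefore lies between two translates of the orthant, and $Z_l$ lies between two translates of the closed cone $\Gamma_l$. Since $\sigma$ is not concave and every row has a positive entry, Lemma~\ref{lem:cone}(i) gives $e_i\in\Gamma_l$ for all $i$. For type III, Lemma~\ref{lem:cone}(ii) gives the remaining requirement. This is again a contradiction.

(iii) Suppose that all output layers have connected regions for all biases. By Lemma~\ref{lem:probe}, $K_{L-1}$ is convex for all biases. If $K_l$ is convex for all biases, then so is $Z_l$, by Lemma~\ref{lem:cone}. If moreover $W_l$ is injective, then $Z_l=W_lK_{l-1}$, so $K_{l-1}$ is convex for all biases. Also, $K_1$ is a box when $W_1$ has full row rank. Under either hypothesis, downward induction makes every $K_l$ convex for all biases. This contradicts the proof of (ii).
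\end{proof}

For ReLU, part (i) removes the bias inequalities from Theorem~\ref{thm:old}. For softplus and standard ELU, it covers an open set of weights, such as all matrices near $\bigl(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\bigr)$. Part (iii) includes all full-rank pyramidal networks that have two hidden layers or constant hidden width.

The qualifications in (ii) cannot simply be dropped. For ReLU, $W_1=I$ and $W_2=-I$ are degenerate, yet $K_1$ and $K_2$ are always boxes. Also, a later layer $W_3=(1\ \ 0)$ can discard the unit responsible for a failure, which is why (ii) refers to probes.

We now turn from connectivity to the number of components. Define the \emph{excess} of a network as
\[
k=n_1+\dots+n_{L-1}-\rank W_1 .
\]
For ReLU networks with one hidden layer, $k=0$ forces connectivity \cite[Theorem 30]{le}, and $k=1$ is the setting of \cite{grigsby}. With two classes, a decision region of such a network has the form $C=\{g>0\}$, where
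\[
g=c+\sum_{i=1}^pu_i^+-\sum_{j=1}^qv_j^+
\]
and the $u_i,v_j$ are affine functions on $\R^d$. For $\lambda\in[0,1]^p$, put
\[
g_\lambda=c+\sum_i\lambda_iu_i-\sum_jv_j^+,\qquad C^\lambda=\{g_\lambda>0\},\qquad G=\{\lambda\in[0,1]^p:C^\lambda\ne\emptyset\}.
\]
The next lemma moves the problem from $\R^d$ to the cube. It is a topological form of Toland's duality \cite{toland}. The related description of emptiness by zonotope containment appears in \cite{froese}.

\begin{lem}\label{lem:dual}
There is a bijection between the components of $G$ and those of $C$, sending the component of $\lambda$ to the component containing $C^\lambda$. Every component of $G$ contains a vertex of $[0,1]^p$.
\end{lem}

\begin{proof}
Each $C^\lambda$ is open and convex because $g_\lambda$ is concave. Each $G_x=\{\lambda\in[0,1]^p:g_\lambda(x)>0\}$ is relatively open and convex because $g_\lambda(x)$ is affine in $\lambda$. Since $g=\max_\lambda g_\lambda$, the union of the $C^\lambda$ is $C$, and the union of the $G_x$ is $G$.

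Send $x\in C$ to the component of $G$ containing $G_x$. This map is constant on each $C^\lambda$, hence on each component of $C$. Symmetrically, send $\lambda\in G$ to the component of $C$ containing $C^\lambda$. Since $x\in C^\lambda$ if and only if $\lambda\in G_x$, the induced maps on components are mutually inverse. Finally, a nonempty $G_x$ contains a vertex at which $\lambda\mapsto g_\lambda(x)$ is maximal.
\end{proof}

We combine this with a parametrization by the linear relations among the units. This is the idea of Gale duality, which plays a similar role in fewnomial bounds \cite{bihan}.

\begin{thm}\label{thm:count}
Consider a two-class ReLU network with one hidden layer and excess $k$. Each decision region has at most $\nu(k)$ components, where
\[
\nu(0)=1,\quad\nu(1)=2,\quad\nu(2)=3,\quad\nu(3)=7,\quad\nu(k)=2^{k-1}+2\ \ (k\ge4).
\]
At most $\lfloor2^{k-1}\rfloor$ components are bounded. For every $k$ and every $d\ge2^{k-1}$, each of these two bounds is attained by a network with $n_1=d+k$ and $\rank W_1=d$.
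\end{thm}

\begin{proof}
Deleting units whose coefficient in $g$ is zero does not increase $k$, and both bounds are nondecreasing. So assume there are none. The space
\[
E=\Bigl\{(\lambda,\mu)\in\R^{p+q}:\sum_i\lambda_i\nabla u_i=\sum_j\mu_j\nabla v_j\Bigr\}
\]
then has dimension $k$. Let $\pi:E\to\R^p$ be the projection to $\lambda$.

\emph{Reduction to $p=k$.} Let $\lambda\in[0,1]^p\setminus\pi(E)$. There is a direction along which all $v_j$ are constant and $g_\lambda$ grows linearly, so $\lambda\in G$. If $k=0$, then $G$ contains the cube minus the origin and is convex. Let $k\ge1$. If $\pi$ is not onto, then $G$ contains the cube minus a hyperplane. This set is dense in the cube and is a union of two convex sets, so $G$ has at most two components. If $\pi$ is onto and $p<k$, Lemma~\ref{lem:dual} gives at most $2^{k-1}$ components.

In the remaining case $p=k$ and $\pi$ is bijective. The $\nabla v_j$ are then linearly independent, and each $u_i$ is an affine function of $(v_1,\dots,v_q)$, which ranges over $\R^q$. Hence
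\[
g_\lambda=\phi(\lambda)+\sum_j\bigl((a_j\cdot\lambda)v_j-v_j^+\bigr)
\]
for some $a_j\in\R^k$ and an affine function $\phi$. The supremum of $\mu t-t^+$ over $t$ is $0$ for $\mu\in[0,1]$ and $+\infty$ otherwise. So $G$ is the union of the following relatively open convex subsets of $[0,1]^k$:
\begin{equation}\label{eq:pieces}
H=\{\phi>0\},\qquad N_j=\{a_j\cdot\lambda<0\},\qquad T_j=\{a_j\cdot\lambda>1\}.
\end{equation}

\emph{Counting the components.} Let $S_j=\{i:a_{ji}<0\}$. The set $N_j$ is nonempty exactly when $S_j$ is, and it contains $t\one_S$ for all nonempty $S\subset S_j$ and $0<t\le1$. A nonempty $T_j$ contains $\one-\one_{S_j}$, where $a_j\cdot\lambda$ is maximal.

Call a component of $G$ \emph{negative} if it contains a nonempty $N_j$, and \emph{positive} otherwise. Let $\rho$ be the number of negative components. Apart from at most one exception, equal to $H$, each positive component contains a nonempty $T_j$. Mark one vertex $\one-\one_{S_j}$ in each of these, and mark any vertex in the exceptional component.

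If $\rho=0$, all $S_j$ are empty and there are at most two components. Let $\rho\ge1$. The origin is in the closure of a nonempty $N_j$, so it lies in no positive component. Every component thus contains a nonzero vertex, and there are at most $2^k-1$ components. This settles $k\le3$.

Let $k\ge4$. The antipode $\one_{S_j}$ of a vertex $\one-\one_{S_j}$ is the origin or lies in $N_j$, so it is not marked. Hence no two marked vertices are antipodal, and there are at most $2^{k-1}$ positive components. This settles $\rho\le2$.

Suppose $\rho\ge3$. For the $t$-th negative component, let $B_t$ be the set of $i$ such that it contains $e_i$. The sets $B_1,\dots,B_\rho$ are disjoint and nonempty, and each $S_j$ lies in one of them. So there are at most $1+\sum_t(2^{|B_t|}-1)$ distinct sets $S_j$. Adding the negative components and the exceptional one, the total is at most
\[
2+\sum_{t=1}^\rho2^{|B_t|}\le2+(2^{k-2}+4)\le2^{k-1}+2 .
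\]
For the first inequality, reduce to three terms using $2^a+2^b\le2^{a+b}$, and then apply $2^a+2^b\le2^{a+b-1}+2$ twice. Both hold for integers $a,b\ge1$.

\emph{Counting the bounded components.} If $C$ has a bounded component, some $C^\lambda$ is nonempty and bounded. The $\nabla v_j$ then span $\R^d$. Otherwise $g_\lambda$ would be affine on a line through each point, and $C^\lambda$ would contain a ray. So $\pi$ is onto. If $p<k$, we already have the bound $2^{k-1}$. If $p=k$, then $g_\lambda$ is unbounded above for $\lambda\in N_j\cup T_j$, so only the exceptional component can correspond to a bounded one. This suffices for $k\ge1$. If $p=k=0$ and $C\ne\emptyset$, the connected set $C$ contains the unbounded set where all $v_j\le0$.

\emph{Attaining $\nu(k)$.} The case $k=0$ is trivial. For $k=1$, take $g=x_1^++(-x_1)^+-\sum_{j\ge2}x_j^+$. For $k\ge2$, let $\mathcal S$ consist of $\{k\}$ and all proper subsets of $\{1,\dots,k-1\}$, including the empty set. It has $2^{k-1}$ members, and no two of them cover $\{1,\dots,k\}$. List all of them as $S_1,\dots,S_d$, with repetitions if necessary. Put $\epsilon=1/(2k^2)$ and
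\[
a_{ji}=\begin{cases}-\epsilon,&i\in S_j,\\[2pt] \dfrac{1+\epsilon/3}{k-|S_j|},&i\notin S_j,\end{cases}
\qquad g(x)=\sum_{i=1}^k\Bigl(\sum_{j=1}^da_{ji}x_j\Bigr)^+-\sum_{j=1}^dx_j^+ .
\]
Then $G$ is given by \eqref{eq:pieces} with $H=\emptyset$. Since $|a_{ji}|\ge\epsilon$, on the cube we have
\[
a_j\cdot\lambda\le1+\epsilon/3-\epsilon\,\|\lambda-(\one-\one_{S_j})\|_1,
\]
with equality at $\one-\one_{S_j}$. So $T_j$ is nonempty and lies within $\ell_1$-distance $1/3$ of this vertex. This gives $2^{k-1}$ pairwise disjoint sets $T_j$.

If $\lambda\in N_j$, then $\frac1k\max_{i\notin S_j}\lambda_i<\epsilon k\max_{i\in S_j}\lambda_i$, that is,
\begin{equation}\label{eq:N}
\max_{i\notin S_j}\lambda_i<\tfrac12\max_{i\in S_j}\lambda_i .
\end{equation}
A coordinate outside $S_j\cup S_{j'}$ is thus below $1/2$ on $N_j$ and above $2/3$ on $T_{j'}$, so $N_j\cap T_{j'}=\emptyset$. Moreover, $N_j$ meets $N_{j'}$ if and only if $S_j$ meets $S_{j'}$. Indeed, a common index $i$ gives the common point $e_i$, and by \eqref{eq:N} a largest coordinate of a common point gives a common index.

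The negative components therefore correspond to the components of the intersection graph of the nonempty members of $\mathcal S$. This graph has one component for $k=2$, three for $k=3$, and two for $k\ge4$. The total is $\nu(k)$ in each case.

\emph{Attaining $2^{k-1}$ bounded components.} Let $k\ge1$ and $p=k-1$. List all vectors of $\{\pm1\}^p$ as $s^0,\dots,s^d$, with repetitions. Identify the input space with the hyperplane $\sum_jy_j=1$ in $\R^{d+1}$. Put
\[
u=\sum_jy_js^j,\qquad\Lambda_j=3p+1+\sum_is^j_i\ge2p+1,\qquad \omega=\sum_j(-y_j)^+,
\]
and define
\[
g=2\sum_iu_i^+-\sum_j\Lambda_jy_j^++2p+\tfrac32=\sum_i|u_i|-\sum_j\Lambda_j(-y_j)^+-p+\tfrac12 .
\]
The first expression uses $d+k$ units. The second follows from $2t^+=|t|+t$ and $t^+=t+(-t)^+$. Since $|u_i|\le\|y\|_1=1+2\omega$, we get $g\le\frac12-\omega$, so $C$ is bounded. If some $u_i=0$, the same estimate gives $g\le-\frac12$. At the $j$-th standard basis vector, $u=s^j$ and $g=\frac12$. Hence each of the $2^p$ sign patterns of $u$ carries its own component.
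\end{proof}

A bound in terms of the excess also holds at any depth and for any number of classes.

\begin{thm}\label{thm:deep}
In a ReLU or leaky ReLU network of any depth, with excess $k$ and $M$ classes, every decision region has at most $2^{k+M-1}$ components.
\end{thm}

\begin{proof}
Let $y(x)\in\R^n$ list all hidden pre-activations. For each of the $2^n$ closed orthants $O$, the set $R_O=\{x:y(x)\in O\}$ is a polyhedron on which the network is affine. So $R_O\cap C_m$ is convex, and $R_O$ meets at most one component of $C_m$.

Take $x\in R_O\cap C_m$. The activations are linear on $O$, so a vector of $O$ has the form $y(x')$ exactly when it satisfies $k$ affine equations: $n_1-\rank W_1$ for the first layer and one for each later unit. Add $M-1$ equations that fix the differences of the outputs at their values at $x$. By Carath\'eodory's theorem for cones, this system has a solution $y(x')\in O$ with at most $k+M-1$ nonzero entries.

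The point $x'$ lies in $R_O\cap C_m$, hence in the component of $x$, and $y(x')$ lies in at least $2^{n-k-M+1}$ orthants. Each component therefore meets at least that many of the $2^n$ sets $R_O$, which proves the bound.
\end{proof}

For ReLU and $M=2$, Theorem~\ref{thm:count} shows that this is sharp within a factor of four. For sigmoid, no bound in terms of $k$ and $M$ exists. On the hyperplane $\sum_jy_j=-2(d+1)$ in $\R^{d+1}$, consider the region $\sum_j\mathrm{sigmoid}(y_j)>d-\frac12$, which has excess $1$. The smallest coordinate is at most $-2$ and $\mathrm{sigmoid}(-2)<\frac14$, so within the region it is attained at a unique index. Every index occurs, as one sees by sending the other $d$ coordinates to $+\infty$. Hence there are at least $d+1$ components.

\section{Conclusion}

Earlier work gave sufficient conditions for connected decision regions. We have shown that connectivity for all probes is equivalent to convexity of the closed hidden ranges, and that it implies contractibility. Under the stated nondegeneracy assumptions, the weights that force connectivity for all biases are exactly the coherent ones for sigmoid and tanh, and exactly those satisfying the cone condition for rectifiers. For deep rectifier networks with narrowing layers, the necessity concerns probes, and a criterion for the output layer alone remains open. For two-class ReLU networks with one hidden layer, we determined the largest numbers of components and of bounded components at every excess.

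\end{document}
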